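# A Sharp Threshold for the Implicit Bias of Gradient Descent in Leaky ReLU Two-layer Neural Networks on Heavy-tailed Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashimoto (2026) showed that gradient descent on a leaky ReLU two-layer network, trained on sufficiently over-parametrized mixture data, activates all neurons and converges in direction to the solution $\hat W$ of an explicit convex program. We determine how far this extends when the noise coordinates have only $r\in(2,4]$ moments. For $n$ samples in dimension $p$ with signal $\mu$, the threshold is
$$p+n\|\mu\|^2\;\asymp\; n^{\frac{r+2}{2r-2}}+n^{1+\frac1r}\|\mu\|.$$
Above it, under a mild over-parametrization condition, gradient descent converges in direction to $\hat W$ from every initialization. Below it, we construct mixtures on which $\hat W$ misclassifies a training point, so no run that drives the loss to zero converges to it. For weak signals, gradient descent can then reach networks of full rank with a nonlinear decision boundary. Benign overfitting occurs on both sides of the threshold.

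## 1 Introduction

Over-parametrized classifiers can fit their training data exactly and still predict well. A standard way to explain this benign overfitting is to identify the direction that training selects, and then to bound its test error.

Hashimoto (2026) carried this out for gradient descent on fixed width leaky ReLU networks. The mechanism is neuron activation. If every neuron takes the correct sign on every sample, the network trains like a linear model. Its limit $\hat W$ then solves a convex program, has rank at most two, and has a linear decision boundary.

That work allows noise with only $r\in(2,4]$ moments, but at a high price. Unless $\|\mu\|\gtrsim\sqrt n$, it needs $p\gtrsim n^4$ even for $r=4$, and the exponent diverges as $r\downarrow2$. In this work, we find how much of this price is necessary. The critical dimension is
$$p_r:=n^{\frac{r+2}{2r-2}},$$
which is always below $n^2$, and the critical signal strength is $n^{1/r}$. For example, with Student noise with three degrees of freedom and a weak, evenly spread signal, the critical exponent is $5/4$. Above $p=n^{5/4}$, every initialization leads to $\hat W$. Below it, $\hat W$ does not even interpolate.

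We also prove a test error bound that does not use activation. It shows that benign overfitting persists after this mechanism has failed.

## 2 Related Work

**Benign overfitting on mixture data.** Frei et al. (2022, 2023b) studied leaky networks on nearly orthogonal, light-tailed data. Karhadkar et al. (2024) reached $p\gtrsim n$ for hinge loss and Gaussian noise. Polynomial tails were treated by Hashimoto et al. (2025) for linear classifiers and by Hashimoto (2026) for networks. Their conditions for isotropic polynomially tailed noise all require at least $p\gtrsim n^2$.

**Implicit bias in leaky ReLU networks.** After fitting the data, gradient flow on a homogeneous network converges in direction to a KKT point of margin maximization (Lyu and Li, 2020; Ji and Telgarsky, 2020). Schechtman and Schreuder (2025) showed that the limit directions of gradient descent are KKT points if the normalized margin stays bounded away from zero. We use their theorem and verify its hypothesis.

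The program defining $\hat W$ goes back to Sarussi et al. (2021) and Frei et al. (2023a). The latter proved that $\hat W$ is the only KKT point when the sample norms are comparable and $\|x_i\|^2\gtrsim n\max_{k\ne l}|\langle x_k,x_l\rangle|$. We need neither condition.

**Support vector proliferation.** For linear classifiers with sub-Gaussian features, all samples become support vectors at $p\asymp n\log n$ (Hsu et al., 2021; Ardeshir et al., 2021). We borrow the leave-one-out viewpoint of these works. Activation is a different property: Hashimoto (2026) shows that proliferation can fail in the strong signal regime, where activation holds.

Table 1 summarizes the conditions.

*Table 1: Convergence to $\hat W$ with $r$ moments. Either condition in a row suffices.*

| | Dimension condition | Signal condition | Initialization |
|---|---|---|---|
| Hashimoto (2026), Theorem 6.3 | $p\gtrsim n\lVert\mu\rVert^2+n^{2+8/r}+n^{\frac{r+4}{2r-4}}$ | $\lVert\mu\rVert\gtrsim n^{1/2}$, with $p$ restricted | small |
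| Theorem 4.3 (sharp by Theorem 5.2) | $p\gg p_r+n^{1+1/r}\lVert\mu\rVert$ | $\lVert\mu\rVert\gg n^{1/r}$ | arbitrary |

The second row assumes Assumption 4.1 below.

## 3 Preliminaries

Let $\phi(s)=\max\{s,\gamma s\}$ with $\gamma\in(0,1)$, and let
$$f(x;W)=\sum_{j=1}^m a_j\phi(\langle x,w_j\rangle),\qquad \mathcal L(W)=\sum_{i=1}^n e^{-y_if(x_i;W)}.$$
The weights $a_j=\pm m^{-1/2}$ are fixed. The sets $J_\pm=\{j:\pm a_j>0\}$ have sizes $m_\pm\ge1$. Gradient descent is $W^{(t+1)}=W^{(t)}-\alpha\nabla\mathcal L(W^{(t)})$, with any fixed value $\phi'(0)\in[\gamma,1]$. A *limit direction* is a limit point of $W^{(t)}/\|W^{(t)}\|_F$.

The samples are i.i.d. from the isotropic polynomially tailed mixture:

**(PM)** $x=y\mu+z$, where $y$ is uniform on $\{\pm1\}$ and independent of $z\in\mathbb R^p$. The coordinates of $z$ are independent, with mean zero, variance one and $\mathbb E|z_l|^r\le K$.

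We say that *all neurons are activated* if $a_jy_i\langle x_i,w_j\rangle>0$ for all $i,j$. Put $b_{ij}=1$ if $a_jy_i>0$, and $b_{ij}=\gamma$ otherwise. The direction identified in Theorem 4.8 of Hashimoto (2026) is
$$\hat W=\arg\min\Big\{\|W\|_F^2:\ \sum_j b_{ij}a_jy_i\langle x_i,w_j\rangle\ge1\ \text{ for all } i\Big\}.\tag{1}$$
Its columns are constant on $J_+$ and on $J_-$. Since $\phi$ is strictly increasing and positively homogeneous, $\hat W$ has a *linear decision boundary*: $\operatorname{sign}f(x;\hat W)=\operatorname{sign}\langle x,\bar w\rangle$ for some $\bar w$.

Throughout, $m,\gamma,r,K$ are fixed, and the positive constants $c,C$ depend only on them. We let $n\to\infty$, and allow $p$, $\mu$ and the law of $z$ to depend on $n$. We write $a\ll b$ if $a/b\to0$, and "with high probability" if the probability tends to one. Finally, $D:=p+n\|\mu\|^2$, and $\|\mu\|_r\le\|\mu\|$ denotes the $\ell_r$ norm.

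## 4 Directional Convergence from Every Initialization

We make two assumptions.

**Assumption 4.1 (Over-parametrization).** $p\gg n\log n$, and $n^2\sum_l\mathbb P(|z_l|>\theta)^2\to0$, where $\theta^2=p/\log^3p$.

**Assumption 4.2 (Small Step Size).** $\alpha\,\mathcal L(W^{(0)})\max_i\|x_i\|^2\le\gamma^2/6$.

The second part of Assumption 4.1 prevents two samples from having a huge entry in the same coordinate. By Markov's inequality, it holds for every law in (PM) once $p\ge n^{2/(r-1)}\log^6n$. Hence Assumption 4.1 follows from $p\gg n\log n$ if $r>3$, and from $p\gg p_r$ if $r<4$.

**Theorem 4.3 (Directional Convergence).** *Consider (PM) under Assumption 4.1, and suppose that one of the following holds:*

*(i) $p\gg p_r+n^{1+1/r}\|\mu\|_r$;*

*(ii) $\|\mu\|\gg n^{1/r}$.*

*Then, with high probability, the following holds simultaneously for all $W^{(0)}$ and $\alpha>0$ satisfying Assumption 4.2. The loss is $O(t^{-1})$, all neurons are activated from some time on, and $W^{(t)}$ converges in direction to $\hat W$.*

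In particular, $D\gg p_r+n^{1+1/r}\|\mu\|$ suffices under Assumption 4.1.

## 5 Lower Bounds

We first give a criterion for a given noise distribution.

**Theorem 5.1 (Failure of Interpolation).** *Consider (PM) under Assumption 4.1, with i.i.d. symmetric noise coordinates. Let $\pi(T)=\mathbb P(T\le z_1\le2T)$, and suppose that one of the following holds:*

*(i) $n\|\mu\|^2\ll p$, and $np\,\pi(T)\to\infty$ for some $T\gg p/\sqrt n$;*

*(ii) $\mu=\|\mu\|e_1$ with $\|\mu\|\to\infty$, and $n\,\pi(T)\to\infty$ for some $T\gg D/(n\|\mu\|)$.*

*Then, with high probability, $y_if(x_i;\hat W)<0$ for some $i$. Moreover, whatever the initialization and step size, no run with $\mathcal L(W^{(t)})\to0$ converges in direction to $\hat W$ or has all neurons activated from some time on.*

For example, take standardized Student noise with $\nu\in(2,4)$ degrees of freedom. Let $\mu$ have equal coordinates, with $n\|\mu\|^2\ll p=n^a$ and $a>\max\{1,2/(\nu-1)\}$. Theorem 5.1 applies if $a<\frac{\nu+2}{2\nu-2}$. Theorem 4.3, with $r$ close to $\nu$, applies if $a>\frac{\nu+2}{2\nu-2}$.

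Over the class (PM), the two theorems match with no logarithmic gap.

**Theorem 5.2 (Sharpness).** *Let $p\gg n\log n$. In each case below, there is a noise law in (PM) with $K=2$ that satisfies Assumption 4.1 and has the stated property.*

*(a) Suppose $\mu=\|\mu\|e_1$, $\|\mu\|\to\infty$ and $D\ll p_r+n^{1+1/r}\|\mu\|$. Then the conclusions of Theorem 5.1 hold.*

*(b) Suppose $n\|\mu\|^2\ll p\ll p_r$. Then the conclusions of Theorem 5.1 hold. Moreover, with high probability there are $W^{(0)}$ and $\alpha$ satisfying Assumption 4.2 for which every limit direction has rank $m$. If $m\ge3$, none of these directions has a linear decision boundary.*

The dependence on the signal is not monotone. Let $p_r\log n\ll p\ll n^{1+2/r}$. Convergence to $\hat W$ holds for $\|\mu\|\ll p/n^{1+1/r}$. It can fail for $\max\{1,p/n^{1+1/r}\}\ll\|\mu\|\ll n^{1/r}$, and it holds again for $\|\mu\|\gg n^{1/r}$.

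## 6 Benign Overfitting on Both Sides of the Threshold

**Theorem 6.1.** *Consider (PM) under Assumption 4.1, with $\|\mu\|\to\infty$. With high probability, every run satisfying Assumption 4.2 has loss $O(t^{-1})$ and*
$$\limsup_{t\to\infty}\ \mathbb P_{(x,y)}\big(yf(x;W^{(t)})\le0\big)\le C\Big(\frac1{\|\mu\|^2}+\frac p{n\|\mu\|^4}\Big)^{r/2}.$$

Thus benign overfitting occurs whenever $n\|\mu\|^4\gg p$, including in the examples of Section 5. For $r>3$, it suffices that $n\log n\ll p\ll n\|\mu\|^4$. The theorem also removes the balance condition on $m_+$ and $m_-$ that Hashimoto (2026) imposes for strong signals.

## 7 Proof Sketch

**Proof sketch of Theorem 4.3.** Heavy tails can make the sample norms very unequal, but the normalized noise vectors remain nearly orthogonal in spectral norm. This gives a descent inequality despite the kink of $\phi$, so all limit directions are KKT points.

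A contraction argument shows that $\hat W$ is the only KKT point, provided that each noise vector has a small inner product with the weights trained without it. For weak signals, these weights have coordinates of size about $(\sqrt n+n|\mu_l|)/p$. The largest noise entry is at most about $(np)^{1/r}$, and the largest in a given coordinate is at most about $n^{1/r}$. Requiring the products to be small gives the two terms of the threshold.

**Proof sketch of Theorems 5.1 and 5.2.** A single large entry shifts the pre-activations of its sample by a large vector. Program (1) repairs its own linear constraint by an orthogonal projection. This can leave neurons on the wrong side of the kink, where the true output has the wrong sign. The same shift can separate one neuron from all the others, and $m$ such entries give rank $m$.

## 8 Discussion

The data conditions of Theorem 4.3 contain those of Theorem 6.3 in Hashimoto (2026), but the results are not comparable in every respect. Our step size can be smaller by a factor of order $n$, and our constants depend on $m$. Activation occurs eventually rather than after one step.

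Two questions remain. For $r\le3$ and $\|\mu\|\gg n^{1/r}$, we do not know whether the second part of Assumption 4.1 is needed. Also, the initialization in Theorem 5.2(b) depends on the data, and we do not know the rank reached from a random one.

## Appendix A. Deterministic Results

Put $\xi_i=y_iz_i$ and $u_i=y_ix_i=\mu+\xi_i$. Let $\Xi$ and $U$ be the $n\times p$ matrices with these rows. We use the variables $v_j=a_jw_j$ and $V=(v_1,\dots,v_m)$, and $\|V\|$ denotes the Frobenius norm. With $P_{ij}=\langle v_j,u_i\rangle$, activation means $P_{ij}>0$, and
$$M_i:=y_if(x_i;W)=\sum_j\zeta_{ij}P_{ij}.$$
Here the slope $\zeta_{ij}$ equals $b_{ij}$ if $P_{ij}>0$, and $1+\gamma-b_{ij}$ if $P_{ij}<0$. A gradient step adds $\frac\alpha m\sum_ie^{-M_i}\zeta_{ij}u_i$ to $v_j$.

A *pattern* is any $\zeta\in[\gamma,1]^{n\times m}$. Let $V^\zeta$ minimize $\|V\|$ subject to $\langle\zeta_i,P_i\rangle\ge1$ for all $i$, where $\zeta_i,P_i\in\mathbb R^m$ denote rows. Its optimality conditions give $\lambda_i\ge0$ with
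$$v_j=\sum_i\lambda_i\zeta_{ij}u_i,\qquad\lambda_i(\langle\zeta_i,P_i\rangle-1)=0,\qquad\|V\|^2=\sum_i\lambda_i.\tag{2}$$
The solution of (1) corresponds to $\hat V=V^b$, and hats refer to this solution. A *KKT point* of the network is a $V^\zeta$ whose pattern equals its own slopes wherever $P_{ij}\neq0$.

Put $\xi_0=\mu$, omitting the index $0$ if $\mu=0$. Let $E(\eta)$ be the event that the Gram matrix of the unit vectors $\xi_k/\|\xi_k\|$, $0\le k\le n$, is within $\eta$ of the identity in spectral norm. This normalization follows Hashimoto et al. (2025). In Lemmas A.1–A.4 we assume $E(\eta)$, with $\eta$ below a small constant.

For $v=\sum_{k=0}^nc_k\xi_k$, define the linear functionals $h_k(v)=\langle v,\xi_k\rangle-c_k\|\xi_k\|^2$. The event $E(\eta)$ gives
$$\tfrac12\sum_kc_k^2\|\xi_k\|^2\le\|v\|^2\le\tfrac32\sum_kc_k^2\|\xi_k\|^2,\qquad\sum_k\frac{h_k(v)^2}{\|\xi_k\|^2}\le2\eta^2\|v\|^2.\tag{3}$$
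In particular, the $u_i$ are linearly independent and every $V^\zeta$ exists.

For $V=V^\zeta$, write $h_{kj}=h_k(v_j)$, $|h_k|=\max_j|h_{kj}|$ and $c_{0j}=\sum_i\lambda_i\zeta_{ij}\in[\gamma\|V\|^2,\|V\|^2]$. Then
$$P_{ij}=c_{0j}\|\mu\|^2+h_{0j}+\lambda_i\zeta_{ij}\|\xi_i\|^2+h_{ij}.\tag{4}$$
Set $\kappa=\gamma/(8m)$.

### A.1 Uniqueness of the KKT point

**Lemma A.1.** *Let $V=V^\zeta$ and $\rho_i=\|V\|^2\|\mu\|^2+\lambda_i\|\xi_i\|^2$. Then*
$$\|V\|\|\mu\|\le C,\qquad\tfrac1m-\kappa-|h_i|\le\rho_i\le C(1+|h_i|),\qquad P_{ij}\ge6\kappa-2|h_i|.$$

*Proof.* By (3), $\|V\|^2\ge\frac12\gamma^2\|V\|^4\|\mu\|^2$. This gives the first bound, and then $|h_0|\le C\eta\le\kappa$. By (4),
$$\gamma\rho_i-\kappa-|h_i|\le P_{ij}\le\rho_i+\kappa+|h_i|.$$
Feasibility forces $\max_jP_{ij}\ge1/m$, which gives both lower bounds. If $\lambda_i>0$, the constraint is tight, so $\min_jP_{ij}\le1/(\gamma m)$. This bounds $\rho_i$ from above. If $\lambda_i=0$, use the first bound. ∎

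**Lemma A.2.** *If $|\hat h_i|\le\kappa$ for all $i\ge1$, then $\hat V$ has all neurons activated and is the only KKT point.*

*Proof.* Lemma A.1 gives $\hat P_{ij}>0$. Let $V=V^\zeta$ be a KKT point. By (2),
$$\|V-\hat V\|^2=\sum_i\Big[\lambda_i\big(1-\langle\zeta_i,\hat P_i\rangle\big)+\hat\lambda_i\big(1-\langle b_i,P_i\rangle\big)\Big].$$
If $\min_jP_{ij}>0$, then $\zeta_i=b_i$ and the $i$-th term is nonpositive.

Otherwise $|h_i|\ge3\kappa$, so $d_i:=\max_j|h_i(v_j-\hat v_j)|\ge c(1+|h_i|)$. By Lemma A.1, the $i$-th term is then at most
$$\lambda_i+\hat\lambda_i(1+2m|h_i|)\le\frac{C(1+|h_i|)}{\|\xi_i\|^2}\le\frac{Cd_i^2}{\|\xi_i\|^2}.$$
Summing and using (3) gives $\|V-\hat V\|^2\le C\eta^2\|V-\hat V\|^2$. Hence $V=\hat V$. ∎

### A.2 Gradient descent

We use the following case of the main theorem of Schechtman and Schreuder (2025).

> Let $M_1,\dots,M_n$ be Lipschitz, semialgebraic and positively 1-homogeneous. Run gradient descent with a constant step size on $\sum_ie^{-M_i}$, using measurable selections of the Clarke subgradients of the $M_i$. If $\liminf_t\min_iM_i(V^{(t)})/\|V^{(t)}\|>0$, then every limit direction is a positive multiple of a KKT point of $\min\{\|V\|^2:\min_iM_i\ge1\}$.

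To *freeze* row $i$ at a vector $\zeta_i\in[\gamma,1]^m$ means to replace $M_i$ by the linear function $\langle\zeta_i,P_i\rangle$.

**Lemma A.3.** *Under Assumption 4.2, the loss is nonincreasing and $O(t^{-1})$, and every limit direction is that of a KKT point. This remains true if some rows are frozen. In that case, each limit direction is that of some $V^\zeta$ whose pattern contains the frozen rows.*

*Proof.* Let $R=\max_i\|x_i\|$, and suppose inductively that $\alpha\mathcal LR^2\le\gamma^2/6$. Put
$$\ell_i=e^{-M_i},\qquad g_j=\sum_i\ell_i\zeta_{ij}u_i,\qquad A=\mathcal L^2\|\mu\|^2+\sum_i\ell_i^2\|\xi_i\|^2.$$
One step changes $M_i$ by $\Delta_i=\frac\alpha m\sum_j\bar\zeta_{ij}\langle g_j,u_i\rangle$, for some secant slopes $\bar\zeta_{ij}\in[\gamma,1]$. We have $|\Delta_i|\le\alpha R\max_j\|g_j\|\le1$ and $\|g_j\|^2\le\frac32A$. Also, $E(\eta)$ gives
$$\sum_i\ell_i\Delta_i=\frac\alpha m\sum_j\Big\langle g_j,\sum_i\ell_i\bar\zeta_{ij}u_i\Big\rangle\ge\alpha(\gamma^2-\eta)A\ge\tfrac12\alpha\gamma^2A.$$
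Since $e^{-s}\le1-s+s^2$ for $|s|\le1$, the new loss satisfies
$$\mathcal L^+\le\mathcal L-\tfrac12\alpha\gamma^2A+\tfrac32\alpha^2R^2\mathcal LA\le\mathcal L-\tfrac14\alpha\gamma^2A.$$
This closes the induction. Moreover $A\ge\omega^2\mathcal L^2$, where $\omega^2=\min_{i\ge1}\|\xi_i\|^2/n$. Hence the loss is $O(t^{-1})$ and $\|V^{(t)}\|\to\infty$.

Finally, $\|V^+-V\|\le\alpha\sqrt A$, so $\log(\mathcal L/\mathcal L^+)\ge\frac14\gamma^2\omega\|V^+-V\|$. Summing over the steps gives
$$\min_iM_i(V^{(t)})\ge-\log\mathcal L^{(t)}\ge\tfrac14\gamma^2\omega\|V^{(t)}-V^{(0)}\|-\log\mathcal L^{(0)}.$$
The quoted theorem now applies. ∎

### A.3 Removing rows and columns

Leaving out both samples and features is an idea of El Karoui et al. (2013). Here both steps follow from the fact that projection onto a closed convex set is 1-Lipschitz.

For a set $S$ of rows, let $V^{(S)}$ be the solution for pattern $b$ without these rows. Put $H_{ij}=\langle v_j^{(S)},\xi_i\rangle$ for $i\in S$, and $\bar H=1+\max_{i,j}|H_{ij}|$.

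**Lemma A.4.** *Suppose that the norms $\|\xi_i\|$, $i\in S$, are within a factor $3$ of each other, and that $|S|\eta$ is below a small constant. For every pattern equal to $b$ outside $S$,*
$$\max_{i\in S,\,j}|h_{ij}-H_{ij}|\le C|S|\eta\bar H,\qquad\|V^\zeta-V^{(S)}\|\le\frac{C|S|\bar H}{\min_{i\in S}\|\xi_i\|}.$$

*Proof.* Consider the polyhedron defined by the constraints outside $S$. The projection of $0$ onto it is $V^{(S)}$. By (2), the projection of $(\sum_{k\in S}\lambda_k\zeta_{kj}u_k)_j$ is $V^\zeta$.

By (3), $\lambda_k\|\xi_k\|\le C\|V^\zeta\|$. Together with Lemma A.1, this gives
$$\|V^\zeta-V^{(S)}\|\le C\sum_{k\in S}\lambda_k(\|\mu\|+\|\xi_k\|)\le C\sum_{k\in S}\frac{1+|h_k|}{\|\xi_k\|}.$$
For $i\in S$ we have $h_{ij}-H_{ij}=h_i(v_j-v_j^{(S)})$. By (3), its modulus is at most $C|S|\eta(1+\max_{k\in S}|h_k|)$. Hence $1+\max_{k\in S}|h_k|\le2\bar H$, and both claims follow. ∎

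For a set $L$ of columns, let $U^L$ be $U$ with these columns set to zero. Let $V^L$ and $\lambda^L$ be the solution and multipliers for the data $U^L$ and pattern $b$. Put $\Gamma_{lj}=\sum_k\lambda_k^Lb_{kj}u_{kl}$ for $l\in L$, and $\Gamma_{lj}=0$ otherwise.

**Lemma A.5.** *Suppose $U^L(U^L)^\top\succeq(p/12)I$. Then $\|\lambda^L\|_1\le Cn/p$ and $\|\lambda^L\|\le C\sqrt n/p$. For $l\in L$,*
$$|\hat v_{jl}|\le\|\Gamma\|,\qquad|\hat v_{jl}-\Gamma_{lj}|\le C\|\Gamma\|\,\|Ue_l\|/\sqrt p.$$

*Proof.* By (2), $cp\|\lambda^L\|^2\le\|V^L\|^2=\|\lambda^L\|_1\le\sqrt n\|\lambda^L\|$. This gives the bounds on $\lambda^L$.

The matrix $V^L$ vanishes in the coordinates $L$. By (2), it is the projection of $-\Gamma$ onto the feasible set for the original data. Thus $\|\hat V-V^L\|\le\|\Gamma\|$, which bounds $|\hat v_{jl}|$.

The $j$-th column of $\hat V-V^L-\Gamma$ has the form $U^\top d$ and has norm at most $2\|\Gamma\|$. So $\|d\|\le C\|\Gamma\|/\sqrt p$. Its $l$-th entry is $\langle d,Ue_l\rangle$, which gives the last bound. ∎

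## Appendix B. Proofs of Theorems 4.3 and 6.1

From now on we condition on labels with at least $n/3$ samples in each class, which is a high probability event. Let $I_\pm$ be the two classes. The entries of $\Xi$ are then independent and centered, with variance one and $r$-th moments at most $K$.

For a vector $g$ with such entries, the inequalities of Rosenthal and Fuk–Nagaev (see Nagaev, 1979) give
$$\mathbb E|\langle g,v\rangle|^r\le C\|v\|^r,\qquad\mathbb P(|\langle g,v\rangle|>s)\le C\|v\|_r^r/s^r+2e^{-cs^2/\|v\|^2}.\tag{5}$$
The first bound needs only independence, centering and bounded $r$-th moments.

**Lemma B.1.** *Under Assumption 4.1, there is $\eta\to0$ such that, with high probability,*
$$E(\eta)\text{ holds},\quad\min_i\|\xi_i\|^2\ge p/2,\quad\sum_i\|\xi_i\|^2\le2np,\quad\|\Xi\mu\|^2\le2n\|\mu\|^2.\tag{6}$$
*The same holds for any prescribed submatrix with $n-O(1)$ rows and $p'\ge p/3$ columns, with $p'$ in place of $p$ and $\mu$ restricted to those columns.*

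*Proof.* The last two bounds follow from the weak law of large numbers for variables with bounded moments of order $r/2>1$.

For the others we separate the large entries, as is customary for heavy-tailed matrices (e.g. Auffinger et al., 2009). Write column $l$ of $\Xi$ as $s_l+t_l$, where $t_l$ contains the entries of modulus above $\theta$. Uniformly in $l$,
$$\mathbb P(t_l\ne0)\le nK\theta^{-r}\to0,\qquad\|\mathbb Es_l\|\le\sqrt nK\theta^{1-r}\to0.$$
Also $\mathbb E\exp(\|s_l\|^2/\theta^2)\le\exp(2n/\theta^2)$. So $\mathbb P(\|s_l\|^2>B)\le p^{-2}$ for $B=2n+2\theta^2\log p$. Note that $B\log n\ll p$.

Define
$$Y_l=s_ls_l^\top1\{t_l=0,\ \|s_l\|^2\le B\},\qquad Y_l'=s_ls_l^\top1\{t_l\ne0,\ \|s_l\|^2\le B\}.$$
By (5) and Hölder's inequality, $\|\mathbb EY_l-I\|\to0$ and $\|\mathbb EY_l'\|\to0$ uniformly in $l$. By the matrix Bernstein inequality (Tropp, 2012), for $\varepsilon\le1$, each of $\sum_lY_l$ and $\sum_lY_l'$ deviates from its mean by more than $\varepsilon p$ with probability at most $2ne^{-\varepsilon^2p/(3B)}$. Therefore, with high probability and uniformly in $d\in\mathbb R^n$,
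$$\sum_{l:\,t_l=0}\langle s_l,d\rangle^2=(1+o(1))p\|d\|^2,\qquad\sum_{l:\,t_l\ne0}\langle s_l,d\rangle^2=o(p)\|d\|^2.$$

By Assumption 4.1, with high probability each $t_l$ has at most one nonzero entry. Then $\sum_l\langle t_l,d\rangle^2=\sum_i\tau_id_i^2$ for some $\tau_i\ge0$. Bounding the cross term by Cauchy–Schwarz, we get
$$\|\Xi^\top d\|^2=(1+o(1))\sum_i(p+\tau_i)d_i^2\quad\text{uniformly in }d.$$
Taking $d=e_i$ shows that $\|\xi_i\|^2=(1+o(1))(p+\tau_i)$. So the normalized Gram matrix of $\xi_1,\dots,\xi_n$ is $I+o(1)$. The off-diagonal part of the row for $\xi_0$ has squared norm at most $4n/p\to0$.

The proof for a submatrix is identical, with the same $\theta$. ∎

**Lemma B.2.** *Under (6), the following hold uniformly over all $V=V^\zeta$, also after removing a bounded number of rows.*

*(a) $cn/D\le\|V\|^2\le Cn/D$.*

*(b) If $\|\mu\|\to\infty$, then $\langle v_j,\mu\rangle=(1+o(1))c_{0j}\|\mu\|^2$.*

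*(c) If $n\|\mu\|^2\ll p$, then $\max_i\lambda_i=o(\sqrt n/p)$, and each class has at least $n/5$ rows with $\lambda_i\ge c/p$.*

*Proof.* (a) By (2) and (3),
$$\|V\|^2\ge c(\|V\|^4\|\mu\|^2+p\|\lambda\|^2)\ge c\|V\|^4D/n.$$
Summing the constraints and using (3) gives $cn\le\sum_j\langle v_j,\sum_i\zeta_{ij}u_i\rangle\le C\|V\|\sqrt{nD}$.

(b) The error is at most $\|\lambda\|\|\Xi\mu\|\le C\|V\|\|\mu\|\sqrt{n/p}$. By (a), its ratio to $c_{0j}\|\mu\|^2$ is at most $C(\|\mu\|^{-2}+n/p)^{1/2}\to0$.

(c) Lemma A.1 and (3) give $\lambda_i\le C/p+C\eta\|V\|/\sqrt p=o(\sqrt n/p)$. At most $n/10$ rows have $\|\xi_i\|^2>20p$. Over the other rows, (3) gives $\sum|h_i|^2=o(n)$, so all but $o(n)$ of them have $|h_i|\le\kappa$. For these, Lemma A.1 and $\|V\|\|\mu\|\to0$ give $\lambda_i\|\xi_i\|^2\ge1/(2m)$. ∎

**Proof of Theorem 4.3.** By Lemmas A.2–A.4 and B.1, it suffices to show that, with high probability,
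$$|\langle v_j^{(i)},\xi_i\rangle|\le\kappa/2\quad\text{for all }i,j.\tag{7}$$
Eventual activation then follows from directional convergence, because $\hat P_{ij}>0$.

Let $F_{il}$ be the event that $U$, without row $i$ and column $l$, has Gram matrix at least $(p/12)I$. Let
$$F_i=\{\|V^{(i)}\|^2\le Cn/D\}\cap\bigcap_lF_{il}.$$
Split the columns into two halves and apply Lemma B.1 and (3) to each. Removing a column leaves one half intact. With Lemma B.2(a), this shows that $\bigcap_iF_i$ holds with high probability.

Since $F_i$ and $V^{(i)}$ are independent of $\xi_i$, (5) gives
$$\mathbb P\big(F_i,\ |\langle v_j^{(i)},\xi_i\rangle|>\kappa/2\big)\le C\,\mathbb E\big[1_{F_i}\|v_j^{(i)}\|_r^r\big]+2e^{-cp/n}.$$
The last term is $o(1/n)$. Under (ii), the first term is at most $C\|\mu\|^{-r}=o(1/n)$.

Under (i), apply Lemma A.5 with $L=\{l\}$ to the data without row $i$. The event $F_{il}$ and the multipliers $\lambda^L$ are independent of column $l$. So (5) gives
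$$\mathbb E\big[1_{F_{il}}|v_{jl}^{(i)}|^r\big]\le C(n|\mu_l|/p)^r+C(\sqrt n/p)^r.$$
The sum over $l$ is $C(n\|\mu\|_r/p)^r+Cn^{r/2}p^{1-r}$, which is $o(1/n)$ under (i). A union bound proves (7). ∎

**Proof of Theorem 6.1.** By Lemma B.2(a,b), every $V^\zeta$ satisfies $\langle v_j,\mu\rangle\ge c\|V\|\|\mu\|^2\sqrt{n/D}$ for all $j$. By Lemma A.3, so does $V^{(t)}$ for all large $t$, with $c$ halved.

A test point is classified correctly if $\langle v_j,\mu+yz\rangle>0$ for all $j$. By Markov's inequality and (5), this fails with probability at most $C\big(D/(n\|\mu\|^4)\big)^{r/2}$. ∎

## Appendix C. Proofs of Theorems 5.1 and 5.2

### C.1 The effect of a large entry

**Lemma C.1.** *Assume $E(\eta)$ with $\eta\to0$. Let $S$ have bounded size, with the norms $\|\xi_i\|$, $i\in S$, within a factor $3$ of each other. Suppose that $H_i=\beta_i(G_i+o(1))$ for $i\in S$, where the $G_i\in\mathbb R^m$ are bounded and the $\beta_i\to\infty$ are within a factor $2$ of each other.*

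*Let $i\in S$ be a row for which the entries of $G_i$ are negative and bounded away from zero. Then, uniformly over patterns equal to $b$ outside $S$, the solution $V^\zeta$ has $\lambda_i>0$ and*
$$P_i/\beta_i=\Pi_{\zeta_i}G_i+o(1),$$
*where $\Pi_{\zeta_i}$ is the orthogonal projection onto $\zeta_i^\perp$.*

*Proof.* Put $\nu_i=\lambda_i\|\xi_i\|^2/\beta_i$. By (4) and Lemmas A.1 and A.4, $P_i/\beta_i=G_i+\nu_i\zeta_i+o(1)$. Feasibility forces $\nu_i>0$. Hence $\langle\zeta_i,P_i\rangle=1=o(\beta_i)$, which determines $\nu_i$ and proves the claim. ∎

We identify a vector that is constant on $J_+$ and on $J_-$ with the pair $(G_+,G_-)$. We need two computations for a row $i\in I_+$. For $i\in I_-$, exchange the roles of $J_+$ and $J_-$.

*Misclassification.* Suppose that
$$G_+<0,\qquad G_-<0,\qquad G_--\gamma G_+<0,\tag{8}$$
with all three quantities bounded away from zero. The vector $Q=\Pi_{b_i}G$ satisfies
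$$m_+Q_++\gamma m_-Q_-=0,\qquad Q_--\gamma Q_+=G_--\gamma G_+.$$
Thus $Q_-<0<Q_+$, and all true slopes in this row equal $1$. In the setting of Lemma C.1,
$$y_if(x_i;\hat W)/\beta_i=m_+Q_++m_-Q_-+o(1)=(1-\gamma)m_-Q_-+o(1)<0.\tag{9}$$

*Separating a neuron.* For $j\in J_+$, let $\zeta^{[j]}=\gamma1_{J_+}+1_{J_-}+(1-\gamma)e_j$. Choose $\nu\in(1,1/\gamma)$ so close to $1/\gamma$ that
$$s:=\nu-1+(m_+-1)\gamma(\gamma\nu-1)>0.$$
Put $G^*=(-1,-\nu-s/m_-)$. The vector $G^*+\nu\zeta^{[j]}$ is orthogonal to $\zeta^{[j]}$, so it equals $\Pi_{\zeta^{[j]}}G^*$. Its $j$-th entry is positive and all the others are negative. These signs produce exactly the slopes $\zeta^{[j]}$.

The vector $G^*$ also satisfies (8). Fix an open disc $O_+$ around $G^*$ on whose closure (8) and these strict signs persist. Define $O_-$, and $\zeta^{[j]}$ for $j\in J_-$, symmetrically.

**Lemma C.2.** *Let $n\|\mu\|^2\ll p$ and $T\gg p/\sqrt n$. Fix a bounded number of positions $(i,l_i)$, $i\in S$, in distinct rows and columns, with $n\mu_{l_i}^2\to0$. Suppose that the entries of $\Xi$ at these positions are given numbers of modulus in $[T,2T]$. Suppose that all other entries are i.i.d. from a law satisfying (PM) and Assumption 4.1.*

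*Put $\beta_i=|\xi_{il_i}|\sqrt n/p$. Then $H_i=\beta_i(G_i+o_P(1))$, where $G_i=O_P(1)$ is constant on $J_+$ and on $J_-$. For every $S'\subset S$ and $O\in\{O_+,O_-\}$,*
$$\mathbb P(G_i\notin O\text{ for all }i\in S')\le(1-c)^{|S'|}+o(1).$$
*With high probability, the norms $\|\xi_i\|$, $i\in S$, are within a factor $3$ of each other.*

*Proof.* Let $L=\{l_i:i\in S\}$. By Lemma B.1, the data without rows $S$ and columns $L$ satisfy (6) with high probability. Condition on such data, with multipliers $\lambda^L$. For $l\in L$, put
$$A_l^\pm=\frac p{\sqrt n}\sum_{k\in I_\pm\setminus S}\lambda_k^Lu_{kl}.$$
These variables are independent. By Lemmas A.5 and B.2(c), they have means $o(1)$, variances in $[c,C]$, and uniformly vanishing coefficients. By Lyapunov's central limit theorem, their standardized versions are asymptotically normal. Hence the vectors
$$G_i=\operatorname{sign}(\xi_{il_i})\,\big(A_{l_i}^++\gamma A_{l_i}^-,\ \gamma A_{l_i}^++A_{l_i}^-\big)$$
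are independent and $O_P(1)$. Since $\gamma<1$, for large $n$ each lies in $O$ with probability at least some $c$ that does not depend on $S$.

Apply Lemma A.5 to the data without rows $S$. We have $\|\Gamma\|=O_P(\sqrt n/p)$, and the columns in $L$ of these data have norm $O_P(\sqrt n)$. So $v_{jl}^{(S)}=\Gamma_{lj}+o_P(\sqrt n/p)$ for $l\in L$.

The other entries of row $i\in S$ are independent of $V^{(S)}$, so they contribute $O_P(\|V^{(S)}\|)=o_P(1)$ to $H_{ij}$. This proves the expansion of $H_i$. Finally, $\|\xi_i\|^2=\xi_{il_i}^2+O_P(p)$ and $T^2\gg p$. ∎

### C.2 Proof of Theorem 5.1

By symmetry of the noise, the entries of $\Xi$ are i.i.d. We use a planting argument. Take a fixed number of disjoint blocks of entries. In each block, redraw one uniformly chosen entry conditionally on its lying in $[T,2T]$.

The new law has density $\prod_BN_B/\mathbb EN_B$ with respect to the old one, where $N_B$ counts the entries of block $B$ in $[T,2T]$. The $N_B$ are independent binomials. If all their means diverge, the density tends to $1$ in $L^2$, so the two laws have total variation distance $o(1)$. The same holds for $[-2T,-T]$. In particular, (6) still holds with high probability after planting.

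*Condition (i).* At least half of the columns satisfy $n\mu_l^2\le2n\|\mu\|^2/p\to0$. Fix $N$. Among these columns and the rows $I_+$, choose $N$ blocks of size $\lfloor n/(3N)\rfloor\times\lfloor p/(2N)\rfloor$ that share no row or column. Plant one entry in each.

Condition on the planted positions and values. By Lemma C.2, some $G_i$ lies in $O_+$ with probability at least $1-(1-c)^N-o(1)$. By Lemma C.1 and (9), this sample is misclassified, except on an event of probability $o(1)$. Since $N$ is arbitrary, the first claim follows.

*Condition (ii).* Plant one entry of $[-2T,-T]$ in each of the blocks $I_+\times\{1\}$ and $I_-\times\{1\}$. Let $S$ consist of the two rows. Their squared norms are $\xi_{i1}^2+(1+o_P(1))p$, so the norms are within a factor $3$ of each other.

By Lemma B.2(b), $v_{j1}^{(S)}=(1+o(1))c_{0j}\|\mu\|$, where $c_{0j}$ refers to $V^{(S)}$. By independence, the other coordinates contribute $o_P(1)$ to $H_{ij}$. So Lemma C.1 applies with
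$$\beta_i=|\xi_{i1}|\,\|\mu\|\,\|V^{(S)}\|^2\ge\frac{cTn\|\mu\|}{D}\to\infty,\qquad G_{ij}=-\frac{c_{0j}}{\|V^{(S)}\|^2}\in[-1,-\gamma].$$
Both rows have the same pair $(G_+,G_-)$. If $G_-\le G_+$, then $G_--\gamma G_+\le-\gamma(1-\gamma)$, and the row in $I_+$ is misclassified by (9). Otherwise the row in $I_-$ is misclassified.

*Consequences for gradient descent.* A run converging in direction to $\hat W$ eventually misclassifies a sample, so its loss exceeds $1$.

Now suppose that a run has vanishing loss and all neurons activated from some time on. Restarted late enough, it satisfies Assumption 4.2 and coincides with the run with all rows frozen at $b$. By Lemma A.3 it converges in direction to $\hat W$, a contradiction. ∎

### C.3 Proof of Theorem 5.2

For $T\to\infty$, let the noise coordinates be i.i.d. and symmetric. Let their modulus be $T$ with probability $T^{-r}$, and $\sigma$ otherwise, where
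$$\sigma^2=\frac{1-T^{2-r}}{1-T^{-r}}\le1.$$
They have variance one and $r$-th moment at most $2$, and $\sigma\to1$.

**Part (b).** Fix $N$ and take $T=(np/N)^{1/r}$. The condition $p\ll p_r$ is equivalent to $T\gg p/\sqrt n$. Assumption 4.1 holds because $n^2pT^{-2r}=N^2/p\to0$.

*Selecting rows.* The number of entries of modulus $T$ in each class is binomial, with mean in $[N/3,N]$. With high probability, these entries lie in distinct rows and columns, and their columns satisfy $n\mu_l^2=o(1)$. Let $S$ be the set of all their rows.

Condition on their positions and signs, and divide the data by $\sigma$, which only rescales each $V^\zeta$. We are then in the setting of Lemma C.2, with all other entries Rademacher. Divide $S\cap I_\pm$ into $m_\pm$ nearly equal groups. By Lemma C.2, for each $j\in J_\pm$ we can select its own row $i(j)\in S\cap I_\pm$ with $G_{i(j)}\in O_\pm$. This succeeds with probability at least $1-\varepsilon_N-o(1)$, where $\varepsilon_N\to0$ as $N\to\infty$.

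Call a pattern *admissible* if it equals $b$ outside $S$ and has $\zeta_{i(j)}=\zeta^{[j]}$ for all $j$.

*Signs of admissible solutions.* By Lemma C.1, every admissible $V^\zeta$ has $\lambda_{i(j)}>0$. Its pre-activations in row $i(j)$ are nonzero and produce the slopes $\zeta^{[j]}$.

For the data outside $S$, Hoeffding's inequality gives (7), since $p\gg n\log n$. Lemma A.4 then gives $|h_k(v_j^{(S)})|\le\kappa$ for all $k\notin S$. It also gives $\|V^\zeta-V^{(S)}\|=O_P(\sqrt n/p)$, uniformly over admissible patterns. Since $\|\xi_k\|=\sqrt p$ for $k\notin S$, (3) shows that $V^\zeta$ has $|h_k|\le2\kappa$ in these rows. By Lemma A.1, $P_{kj}>0$ for all $k\notin S$ and all $j$.

*Rank.* By (2) and the linear independence of the $u_i$, the rank of $V^\zeta$ is the dimension of $\operatorname{span}\{\zeta_i:\lambda_i>0\}$. By Lemma B.2(c), this span contains the rows $b_i$ of both classes, and hence $1_{J_+}$ and $1_{J_-}$. It also contains every $\zeta^{[j]}$, and hence every $e_j$. So the rank is $m$.

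*Reaching these solutions.* Freeze the rows outside $S$ at $b$, and each row $i(j)$ at $\zeta^{[j]}$. Run gradient descent on this modified model from zero, with a step size satisfying Assumption 4.2. By Lemma A.3, every limit direction is that of an admissible $V^\zeta$.

By compactness of the sphere, from some time $t_0$ on, the iterates have the strict signs established above in all frozen rows. There the modified loss and its gradient coincide with those of the network. The iterate at time $t_0$ is therefore the required initialization. Assumption 4.2 holds for it because the loss is nonincreasing.

*Decision boundary.* If $m\ge3$, two neurons $j,j'$ have the same output weight. For $W$ of rank $m$, there is $x$ with $\langle x,w_j\rangle=1$, $\langle x,w_{j'}\rangle=-1$, and all other pre-activations zero. Then
$$f(x;W)=f(-x;W)=a_j(1-\gamma)\ne0,$$
so the decision boundary is not linear.

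Finally, let $N=N_n\to\infty$ slowly enough. By a diagonal argument, all of the above holds with high probability. Theorem 5.1(i) also applies, because $np\,\pi(T)=N_n/2\to\infty$.

**Part (a).** Since $p_r\le n^{1+2/r}$, the hypothesis implies $\|\mu\|\ll n^{1/r}$. We may therefore split the sequence into two subsequences, one with $n\|\mu\|^2\ll p\ll p_r$ and one with $D\ll n^{1+1/r}\|\mu\|$. The first is covered by (b).

On the second, choose $T$ with $D/(n\|\mu\|)\ll T\ll n^{1/r}$. Then $T\to\infty$ and $T<\theta$ for large $n$, so Assumption 4.1 holds. Also $n\pi(T)=nT^{-r}/2\to\infty$, so Theorem 5.1(ii) applies. ∎
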